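# Sharp Limits of Data-Driven Leader-Following Consensus for Agents with Common Unknown Dynamics against Composite Attacks: Fleet Size and DoS Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents, and how much communication, a digital twin layer needs in order to control dynamics that no agent can control alone. The followers have states in $\mathbb R^n$, a common unknown $L$-Lipschitz drift, and unknown constant invertible input matrices. They pool all their data at every instant free of denial-of-service (DoS) attacks, and they suffer unbounded actuation attacks with bounded increments. For deterministic protocols, bounded leader-following is achievable with some number of followers and some positive DoS duty cycle exactly when $L<4$. We determine both costs as $\epsilon=4-L\to0$. The critical duty cycle satisfies $1/\beta^*=2\pi/\sqrt\epsilon+O(1)$. For fixed $n$, and duty cycles up to any fixed fraction less than one of the critical value, the least number of followers is of exact order $\epsilon^{-(n-1)/2}\log(1/\epsilon)$. For scalar agents it is $(2+o(1))\log_2(1/\epsilon)$. The lower bounds hold for all deterministic causal protocols, and one double-layer protocol matches them.

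## I. Introduction

Data-driven control of multi-agent systems seeks consensus without a plant model, often in the presence of attacks. Gong et al. [1] separate the task into a twin layer (TL), which handles DoS attacks, and a cyber-physical layer (CPL), which handles unbounded actuation attacks (AAs). Related model-free schemes appear in [2], [3]. These works give sufficient conditions for particular protocols. In [1], output increments are assumed to be bounded by a multiple of input increments, so an agent cannot run away while its input is held. This leaves open how much unknown, unstable dynamics a twin layer can handle, and at what cost.

For one agent the limit is understood. Xie and Guo [4] proved that the critical Lipschitz constant of the scalar plant $y(k+1)=f(y(k))+u(k)+w(k)$ is $3/2+\sqrt2$. Liu [5] showed that the critical value $\Gamma_n$ in $\mathbb R^n$ is at most $3/2+\sqrt2$ and tends to $1$ as $n\to\infty$.

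The closest network result is due to Li and Shi [6]. Their scalar nodes share one unknown function and are coupled through a matrix $A$. They obtain stabilization for $L<(3/2+\sqrt2)/\|A\|_\infty$, which for $A=I$ is the single-agent value. They also prove an impossibility theorem for strongly connected networks, in which the constant $4$ already appears.

Here the TL holds a shared model of the plant and sends followers out to collect data for it. Every such follower must itself be brought back, and this sets the limits of cooperation. For followers with a common drift and constant input matrices, full data pooling between DoS instants, and deterministic protocols, the contributions are as follows.

1. A double-layer protocol achieves bounded tracking for every $L<4$ in every dimension, given enough followers and a small enough DoS duty cycle. No protocol does so for $L\ge4$.
2. The largest tolerable duty cycle is asymptotic to $\sqrt{4-L}/(2\pi)$ as $L\uparrow4$.
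3. In the same limit, for fixed $n$ and duty cycles up to a fixed fraction less than one of this value, the number of followers that is necessary and sufficient has order
$$(4-L)^{-(n-1)/2}\log\frac1{4-L}.$$
For $n=1$ we also find the leading constant.

Nearest-neighbor estimation, switching on a near revisit, and the adversary that chooses slopes on newly visited intervals come from [4]. The polynomial $z^2-Lz+L$ behind the number $4$ also governs Guo's critical growth exponent [7]. The new tools are a scheme for reusing exploring agents and lower bounds showing that they cannot be reused faster.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B_r$ is the closed ball of radius $r$ about $0$. We write $x^+=\max\{x,0\}$ for the positive part of a bracketed expression, $\Delta y(k)=y(k)-y(k-1)$, and $\epsilon=4-L$. An $\alpha$-net of a set is a subset within distance $\alpha$ of each of its points.

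## II. Preliminaries and System Setup

### A. Agent Models

There is one leader with state $y_0(k)\in\mathbb R^n$, and there are $N$ followers
$$y_i(k+1)=f(y_i(k))+B_i[u_i(k)+\chi_i(k)]+w_i(k),\qquad i=1,\dots,N.\tag{1}$$
Here $u_i\in\mathbb R^n$ is the input, $\chi_i$ is the actuation attack, and $w_i$ is a disturbance.

**Assumption 1.** The unknown map $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz. For known $b\ge1$ and $d>0$, the unknown matrices satisfy $\|B_i\|,\|B_i^{-1}\|\le b$, and $\|w_i(k)\|,\|\Delta y_0(k)\|\le d$.

**Remark 1.** Bounded differences between the followers' drifts can be absorbed in $w_i$. Some common structure is needed: if the drifts were unrelated, one follower could simulate all the others, and the limit $\Gamma_n$ would apply. Unlike the model of [1], (1) is affine in the input, but it may be open-loop unstable. □

### B. Twin Layer

**Assumption 2.** At an instant without DoS, every follower receives the full record of all states, including the leader's, up to and including that instant. At an attacked instant, it learns only its own state and the fact that the instant is attacked.

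This describes a cloud-based TL whose internal exchanges finish within one sampling period.

## III. Problem Formulation

### A. Attack Descriptions

**Assumption 3 (DoS).** For known $M\ge1$ and $0\le\beta<1$, any $m$ consecutive instants include at most $M+\beta m$ attacked ones.

**Assumption 4 (unbounded AAs).** $\|\Delta\chi_i(k)\|\le d$ for all $i$ and $k$.

**Remark 2.** These follow the attack models of [1]. The DoS bound is stated there for windows starting at $0$, but it is used for all windows. □

### B. Problem Formulation

A *protocol* is a deterministic rule that computes each $u_i(k)$ from the information available to follower $i$. It may depend on $n,N,L,b,d,M,\beta$.

**Problem LFCCA** (leader-following consensus control against composite attacks). Find a protocol and a constant $\bar e$ such that
$$\limsup_{k\to\infty}\|y_i(k)-y_0(k)\|\le\bar e,\qquad i=1,\dots,N,$$
for all initial states and all plants and signals allowed by Assumptions 1–4.

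## IV. Main Results

Subsections A and B construct the protocol. Subsections C and D bound what any protocol can do. Subsection E combines the two.

### A. Design of the TL: A Survey with Reusable Agents

We first consider, without DoS, the normalized system
$$x_i(k+1)=g(x_i(k))+v_i(k)+\eta_i(k),\tag{2}$$
where $g$ is $L$-Lipschitz, $g(0)=0$, $\|x_i(0)\|\le1$ and $\|\eta_i(k)\|\le1$.

Let $\mathcal D_k$ consist of the origin and all states up to time $k$. Attach the value $0$ to the origin and the value $x_i(j+1)-v_i(j)$ to $x_i(j)$. Let $\hat g_k(x)$ be the value attached to a nearest point of $\mathcal D_{k-1}$, and put
$$\omega_k(x)=L\operatorname{dist}(x,\mathcal D_{k-1})+2.$$
Then $\|g(x)-\hat g_k(x)\|\le\omega_k(x)-1$. A follower at $x$ *aims at* $a$ by applying $v=a-\hat g_k(x)$. It lands within $\omega_k(x)$ of $a$.

A *survey of length $T$* is a causal rule, using pooled data, with constants $\rho\ge1$ and $K\ge5\rho$ such that for every system (2):

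- all states and inputs up to time $T$ have norm at most $K$;
- all $x_i(T)$ lie in $\mathbb B_\rho$, and $\|g-\hat g_T\|\le\rho-1$ on $\mathbb B_\rho$.

After a survey, each follower can stay in $\mathbb B_\rho$ without communication.

Fix $2<L<\Lambda<4$ and $0<\gamma\le1/200$, and set $\delta=(\Lambda-L)/100$. Let $Z_{\rm out}$ be a $(\sqrt\delta/2)$-net of the unit sphere and $Z_{\rm in}$ a $\gamma$-net of $\mathbb B_{1-2\gamma}$. By the usual volume bounds we may take
$$|Z_{\rm out}|\le C_n\delta^{-(n-1)/2},\qquad |Z_{\rm in}|\le(3/\gamma)^n,$$
with $|Z_{\rm out}|=2$ when $n=1$. For $\alpha\in\{\delta,\gamma\}$ define
$$J(\alpha)=\min\{j\ge1:\alpha L^j\ge(j+1)2^j\},\qquad J'(\alpha)=\min\{j\ge1:(65\gamma)^j\le\alpha\},$$
and $m(\alpha)=J(\alpha)+J'(\alpha)$.

**Theorem 1.** If $N\ge|Z_{\rm out}|\,m(\delta)+|Z_{\rm in}|\,m(\gamma)$, there is a survey of length $T<2\pi/\sqrt{4-\Lambda}$.

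**Proof.** *Step 1: radii.* Write $\Lambda=4\cos^2\varphi$ with $0<\varphi<\pi/4$. Let $R_0=0$, $R_1=R>0$ and $R_{k+1}=\Lambda(R_k-R_{k-1})$, so that
$$R_k=R\,\Lambda^{(k-1)/2}\frac{\sin k\varphi}{\sin\varphi}.$$
Let $T$ be the first $k\ge2$ with $R_k\le\frac54R_{k-1}$. It does not depend on $R$. Since $R_1,\dots,R_T>0$, we have $T<\pi/\varphi\le2\pi/\sqrt{4-\Lambda}$.

For $1\le k\le k+j\le T-1$,
$$R_{k+j}\le(j+1)2^jR_k,\qquad R_k\ge(L/2)^{k-1}R.\tag{3}$$
The first bound holds because $\sin t/t$ decreases on $(0,\pi)$. The second holds because $\sin k\varphi\ge\sin\varphi$. Take $R=6^T/\min\{\delta,\gamma\}$ and $\rho=\frac54R_{T-1}$.

*Step 2: the rule.* Points of $Z_{\rm out}$ have tolerance $\alpha=\delta$, and points of $Z_{\rm in}$ have tolerance $\alpha=\gamma$. Assign $m(\alpha)$ followers to each net point $z$. They take turns cyclically: for $1\le k\le T-1$, one of them, the *scout*, aims at $R_kz$ at time $k-1$. In all other cases a follower aims at $0$.

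We prove the following by induction on $k\le T-1$.

> (P$_k$) Each scout is within $\alpha R_k$ of its target at time $k$, and every follower is in $\mathbb B_{(1+\delta)R_k}$.

Since $\omega_k(x)\le4\|x\|+2$, a follower that has never been a scout misses its aim at time $k$ by at most $6^k\le\alpha R_k$. This proves (P$_1$) and the accuracy of every first turn.

*Step 3: one-step estimates.* Suppose (P$_j$) holds for $j<k$. For each such $j$, the inner scouts put a data point within $4\gamma R_j$ of every point of $\mathbb B_{R_j}$. Hence, for $2\le k\le T$,
$$\omega_k(x)\le65\gamma\max\{\|x\|,R\}\qquad\text{if }\|x\|\le R_{k-1},\tag{4}$$
$$\omega_k(x)\le\tfrac98R_{k-1}\qquad\text{if }\|x\|\le\tfrac54R_{k-1}.\tag{5}$$
For (4), use the least $j\ge1$ with $\|x\|\le R_j$, which satisfies $R_j\le4\max\{\|x\|,R\}$. For (5), use $\operatorname{dist}(x,\mathcal D_{k-1})\le(\frac14+4\gamma)R_{k-1}$.

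For unit vectors $e,z$ we have $\|re-z\|^2=(r-1)^2+r\|e-z\|^2$. Thus $\operatorname{dist}(re,Z_{\rm out})\le r-1+\delta$ when $r\ge5/4$.

Call $x$ *far* at time $k\le T-1$ if $\|x\|\ge\frac54R_{k-1}$. For far $x$, the outer scouts (or the origin, if $k=1$) give
$$\omega_k(x)\le L(\|x\|-R_{k-1})+9\delta R_k.$$
Since $(\Lambda-L)(R_k-R_{k-1})\ge20\delta R_k$, it follows that
$$R_{k+1}-\omega_k(x)\ge L(R_k-\|x\|)+11\delta R_k.\tag{6}$$
By (5), (6) and (P$_k$), a follower aiming at $0$ at time $k$ lands in the ball of radius $\max\{R_k,R_{k+1}\}$. It remains to check the accuracy of repeated turns.

*Step 4: reuse.* Consider a scout at time $k$ whose next turn is $k'=k+J+J'\le T-1$. If it is far at times $k,\dots,k+j-1$, where $1\le j\le J$, then
$$R_{k+j}-\|x(k+j)\|\ge\alpha L^jR_k.$$
Indeed, $R_k-\|x(k)\|$ is at least $-\delta R_k$ for an outer scout and at least $\gamma R_k$ for an inner one. So (6) gives the case $j=1$, and then the others.

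If the scout is far for $J$ steps, (3) and the definition of $J$ force $x(k+J)=0$. Otherwise (5) applies at some earlier time, and one step later the scout is in the range of (4). It remains in that range because $65\gamma<1$. In either case (4) applies from time $k+J$ on. The landing error at time $k'$ is therefore at most
$$\max\{(65\gamma)^{J'}R_{k+J},\,R\}\le\alpha R_{k'},$$
where we used $R_{k'}\ge(L/2)^JR\ge R/\alpha$. This closes the induction.

At time $T$ all followers are in $\mathbb B_\rho$ by Step 3, and (5) gives the required bound on $g-\hat g_T$. All states are uniformly bounded, and hence so are all inputs. ■

### B. Tracking on the CPL against DoS Attacks and Unbounded AAs

Under unbounded AAs, old data become useless and each follower has its own drifting offset. We therefore repeat the survey around the moving leader. After each survey, every follower removes its own offset using local data.

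**Theorem 2.** Let $L\le4$. If $N$ followers have a survey of length $T$ and $\beta(T+1)<1$, then Problem LFCCA is solvable, with $\bar e$ proportional to $d$.

**Proof.** By Assumption 3, there is an integer $W$ such that any $W$ consecutive instants contain $T+1$ consecutive unattacked ones. Define, in this order,
$$K'=5^WK,\quad A=(11K')^W,\quad \mu=\frac1{120A},\quad \kappa=\frac{\mu}{2(K+1)},$$
$$Q=\lceil(1+2\rho/\mu)^n\rceil,\quad H=T+2+(2NQ+1)W,\quad E_*=\frac{10(bH+2)d}{\mu}.$$

*Step 1: input matrices.* Let $e_1,\dots,e_n$ be the standard basis. Follower $i$ sets $u_i(0)=0$ and, for $k=1,\dots,n$,
$$\Delta u_i(k)=p_ke_k,\qquad p_k=\frac{2b\sqrt n}{\kappa}\big(4\|\Delta y_i(k)\|+(b+2)d\big).$$
By (1), $\Delta y_i(k+1)/p_k$ is within $\kappa/(2b\sqrt n)$ of $B_ie_k$. The matrix $\hat B_i$ with these columns satisfies $\|\hat B_i^{-1}\|\le2b$ and $\|B_i\hat B_i^{-1}-I\|\le\kappa$.

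*Step 2: normalization.* The remaining time is divided into *attempts*, each starting at an unattacked instant $t\ge n+1$. Put $c=y_0(t)$ and define the scale
$$E=\max\Big\{E_*,\ 10\max_i\|y_i(t-1)-c\|,\ 10\max_i\|y_i(t)-c\|\Big\}.$$
Let $x_i(k)=(y_i(t+k)-c)/E$ and $g(x)=(f(c+Ex)-f(c))/E$. Apply
$$u_i(t+k)=u_i(t-1)+E\hat B_i^{-1}[v_i(k)-x_i(0)].$$
Subtracting (1) at time $t-1$ from (1) at time $t+k$ gives (2), with
$$\eta_i(k)=-g(x_i(-1))+\zeta_i(k),\qquad \|\zeta_i(k)\|\le\kappa(\|v_i(k)\|+1)+\frac{(b(k+1)+2)d}{E}.$$
If $k<H$ and $\|v_i(k)\|\le K$, then $\|\zeta_i(k)\|\le\mu$ and $\|\eta_i(k)\|\le1$. The rules below keep $\|v_i(k)\|\le K$ as long as the earlier noise obeys these bounds, and they end the attempt by $k=H$. By induction, the bounds hold throughout.

*Step 3: interrupted attempts.* The followers run the survey. If one of the instants $t+1,\dots,t+T$ is attacked, they set $v_i=0$ from then on and start a new attempt at the next unattacked instant. The attempt then lasts at most $T+W$ steps, during which $\|x_i\|\le K'$. The next scale is at most $10K'E+E_*\le11K'E$. By the choice of $W$, at most $W$ attempts in a row are interrupted.

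*Step 4: completed attempts.* Otherwise, each follower uses the following local rule for $k\ge T$.

- If some $j\in[T,k)$ has $\|x_i(j)-x_i(k)\|\le\mu$, it applies $v_i(k)=v_i(j)-x_i(j+1)$. The offset cancels, and $\|x_i(k+1)\|\le L\mu+2\mu\le6\mu$.
- If not, it applies $v_i(k)=-\hat g_T(x_i(k))$, and $\|x_i(k+1)\|\le\rho$.

In both cases $\|v_i(k)\|\le5\rho\le K$. The states at which a follower uses the second case are more than $\mu$ apart and lie in $\mathbb B_\rho$. So there are at most $Q$ of them.

A new attempt starts at the first unattacked instant with $k\ge T+2$ at which $\|x_i(k)\|,\|x_i(k-1)\|\le6\mu$ for all $i$. At most $2NQ$ values of $k$ fail this test, so the attempt ends by $k=H$. The leader has moved by at most $Hd$, and the next scale is at most $60\mu E+E_*$.

*Step 5: the bound.* After a completed attempt of scale $E$, all scales up to and including that of the next completed attempt are at most
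$$A(60\mu E+E_*)=E/2+AE_*.$$
Hence the scales have limit superior at most $2AE_*$. We may take $\bar e=2AK'E_*+Hd$. ■

### C. Limits on the Uncertainty and on the DoS Duty Cycle

In all lower bounds we take $B_i=I$, $w_i=\chi_i=0$, $y_0\equiv0$ and $y_i(0)=0$. An adversary constructs $f$ and the DoS sequence while the protocol runs. Because the protocol is deterministic and causal, the resulting fixed $f$ and DoS sequence reproduce the same trajectory.

First let $n=1$. Let $I_k=[l_k,r_k]$ be the convex hull of all follower states up to time $k$, and put
$$S_k=r_k-l_k,\quad D_i(k)=\operatorname{dist}(y_i(k),I_{k-1}),\quad h_k=\max_iD_i(k),\quad s_k=S_k/h_k,$$
with $s_k=\infty$ if $h_k=0$. Then
$$S_k+h_{k+1}\le S_{k+1}\le S_k+2h_{k+1}.\tag{7}$$
In particular, the states are unbounded if $s_k\le4$ infinitely often.

Choose $f(0)$ so that all $y_i(1)>0$, which gives $s_1=1$. At time $k\ge1$, the adversary extends $f$ from $I_{k-1}$ to $I_k$, with slope $L$ or $-L$ on each of the two new pieces.

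Two of these moves, called $+$ and $-$, add $\pm L\operatorname{dist}(y,I_{k-1})$ to the value at the nearest point of $I_{k-1}$. The next states are $y_i^\pm=t_i\pm LD_i(k)$, with $t_i$ independent of the sign. Hence
$$(y_i^+-r_k)+(l_k-y_i^-)=2LD_i(k)-S_k.\tag{8}$$
One sign, the *greedy* move, therefore gives $h_{k+1}\ge Lh_k-S_k/2$. If $s_k<2L$, then (7) yields
$$s_{k+1}\le F(s_k),\qquad F(s)=\frac{4L}{2L-s}.\tag{9}$$

For $L$ slightly below $4$, the iterates of $F$ pass the point $4$ slowly. The next lemma shows that a single DoS instant sends them back.

**Lemma 1.** There is an absolute constant $c\in(0,1/2)$ with the following property. If $4-c\le L\le4$ and $s_k\le4+c$, the adversary can obtain $s_j\le4-c$ for some $j\in\{k+1,k+2,k+3\}$, attacking at most the instant $k+2$.

**Proof.** Suppose not, and use coordinates in which $I_k=[-1,1]$. In every such continuation, (7) gives $h_j<S_{j-1}/(2-c)$ for these three values of $j$. Therefore
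$$I_{k+j}\subset[-2^j-O(c),\,2^j+O(c)],\qquad j=1,2,3,\tag{10}$$
with absolute implied constants.

Play greedily at time $k$. Then $h_{k+1}\ge1-O(c)$ and $S_{k+1}>(4-c)h_{k+1}\ge4-O(c)$. By (10), some follower $p$ has $y_p(k+1)=2+O(c)$.

The two possible slopes to the right of $1$ give values of $y_p(k+2)$ that differ by $8+O(c)$. By (10), the slope $-L$ gives $y_p(k+2)=-4+O(c)$. Choose this slope and attack the instant $k+2$.

Now compare the two continuations in which $f$ has constant slope $L$, or constant slope $-L$, to the left of $-1$. Follower $p$ has the same information at time $k+2$ in both, so it applies the same input. Its two states at time $k+3$ differ by $2L(3+O(c))=24+O(c)$. But (10) allows at most $16+O(c)$, a contradiction for small $c$. ■

**Theorem 3.** There are absolute constants $C,\epsilon_0>0$ such that, for every $n$ and $N$, Problem LFCCA is unsolvable in each of the following cases:

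(a) $L\ge4$;

(b) $0<\epsilon\le\epsilon_0$, $\beta>0$ and $1/\beta\le2\pi/\sqrt\epsilon-C$.

**Proof.** It suffices to treat $n=1$. For larger $n$, let $f$ depend only on the first coordinate and take values on the first axis. The other coordinates of $y_i(k+1)$ then equal those of $u_i(k)$ and reveal nothing new.

(a) $F$ is increasing and $F(4)\le4$. Greedy play keeps $s_k\le4$ forever.

(b) Write $L=4\cos^2\varphi$ and
$$s(t)=L-\sqrt{L\epsilon}\,\cot t=\frac{4\cos\varphi\,\sin(t-\varphi)}{\sin t}.$$
Direct substitution gives $F(s(t))=s(t+\varphi)$ for $0<t<\pi-\varphi$. For $\epsilon\le c/2$ we have $4-c=s(t_1)$ and $4+c=s(\pi-t_2)$ with $t_1,t_2=O(\varphi)$. Starting from $s_k\le4-c$, greedy play therefore keeps $s\le4+c$ for
$$q=\lfloor(\pi-t_1-t_2)/\varphi\rfloor\ge2\pi/\sqrt\epsilon-C$$
steps.

Alternate $q$ greedy moves with Lemma 1. Then $s_k\le4-c$ infinitely often. The attacked instants are more than $q\ge1/\beta$ apart, so Assumption 3 holds. ■

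### D. Limits on the Number of Followers

The next two proofs use no attacks. Both show that a follower at the edge of the explored region can be kept there for order $\log(1/\epsilon)$ steps. During that time other followers must do the exploring.

**Theorem 4.** If $n=1$, $0<L<4$ and Problem LFCCA is solvable, then $\epsilon>2^{-N/2}/(6N^6)$.

**Proof.** Suppose $6N^62^{N/2}\epsilon\le1$. Call a history ending at time $k$ *good* if $s_k\le4$. If every good history had a good proper continuation, the adversary could make the states unbounded. So some good history, ending at $k_0$, has none. By (7), all its continuations satisfy
$$S_{k+1}>4h_{k+1},\qquad h_{k+1}<S_k/2,\qquad S_{k+1}<2S_k\qquad(k\ge k_0).\tag{11}$$

Define the *lag* $\lambda_i(k)=(1-4D_i(k)/S_k)^+$. We claim that for every $j\ge0$, some continuation to time $k=k_0+j$ has a set $\mathcal H$ of $m=2j+1$ followers whose mean lag $\bar\lambda$ satisfies
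$$\bar\lambda+\epsilon/2\le2^{j-1}(j+1)^5\epsilon.\tag{12}$$
This is a contradiction once $m>N$. For $j=0$, take a follower attaining $h_{k_0}$.

Assume the claim for $j$, and put $\nu=\epsilon+4\bar\lambda$. Since $m\le N$, (12) gives $3m\nu<6N^62^{N/2}\epsilon\le1$. Define
$$\alpha_i^+=1-\frac{2(y_i^+-r_k)}{S_k},\qquad \alpha_i^-=1-\frac{2(l_k-y_i^-)}{S_k}.$$
By (11), both numbers are positive, and $\lambda_i(k+1)\le\alpha_i^\pm$ under the move $\pm$. By (8),
$$\alpha_i^++\alpha_i^-\le\epsilon+4\lambda_i(k).$$
Thus $\alpha_i^\pm\le m\nu<1$ for $i\in\mathcal H$. Every member of $\mathcal H$ lands to the right of $I_k$ under $+$, and to the left under $-$.

Some member has lag at most $\bar\lambda$, so $h_{k+1}\ge(1-\nu)S_k/2$ under either sign. By (11), the shorter of the two new pieces of $I_{k+1}$ has length
$$S_{k+1}-S_k-h_{k+1}>3h_{k+1}-S_k\ge(1-3\nu)S_k/2.$$
So under $+$, some follower $p$ lands at least $(1-3\nu)S_k/2$ to the left of $I_k$. It does so under $-$ as well, because $y_p^-\le y_p^+$. Symmetrically, some follower $p'$ lands that far to the right under both signs. These two followers are distinct, lie outside $\mathcal H$, and have lag at most $3\nu$ at time $k+1$.

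Choose a sign with $\sum_{\mathcal H}\alpha_i^\pm\le m\nu/2$, and add $p,p'$ to $\mathcal H$. The new mean lag $\bar\lambda'$ is at most $(m+12)\nu/(2(m+2))$. Hence
$$\bar\lambda'+\frac\epsilon2\le2\,\frac{m+12}{m+2}\Big(\bar\lambda+\frac\epsilon2\Big)\le2\Big(\frac{j+2}{j+1}\Big)^5\Big(\bar\lambda+\frac\epsilon2\Big),$$
which is (12) for $j+1$. ■

In higher dimensions the adversary can also exploit any direction that the followers leave unexplored.

**Theorem 5.** For each $n\ge2$ there is $c_n>0$ such that, for all sufficiently small $\epsilon>0$, solvability of Problem LFCCA requires
$$N\ge c_n\,\epsilon^{-(n-1)/2}\log(1/\epsilon).$$

**Proof.** Put $\tau=16\epsilon$.

*Step 1: the adversary.* Before its move at time $k$, the adversary holds a $1$-Lipschitz function $\psi_k\ge\|\cdot\|$ and a number $r_k$. The map $f$ has been fixed on $\{\psi_k\le r_k\}$, which contains all earlier states, and it equals a constant $f_k$ on $\{\psi_k=r_k\}$. Initially $\psi_1=\|\cdot\|$ and $r_1=R_0=\xi_0=0$, and $f(0)$ is chosen so that $y_1(1)\ne0$. Put
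$$R_k=\max\Big\{\tfrac54r_k,\ \max_i\psi_k(y_i(k))\Big\}.$$

A move consists of a unit vector $a_k$, a sign $\sigma_k$, and a depth $\xi_k\in\{0,\tau R_k\}$ such that $|\langle y_i(k),a_k\rangle|\le R_k-\xi_k$ for all $i$. Depth $0$ is always allowed. The move sets
$$\psi_{k+1}=\max\{\psi_k,\ |\langle\cdot,a_k\rangle|+\xi_k\},\qquad r_{k+1}=R_k+\xi_k/2,$$
$$f=f_k+\sigma_kL\big[\min\{\psi_k,\,2R_k-\psi_{k+1}\}-r_k\big]a_k\quad\text{on }\{\psi_k\ge r_k\},$$
and fixes $f$ on $\{\psi_{k+1}\le r_{k+1}\}$.

We check that this is legitimate, using $\psi_k\le\psi_{k+1}\le\psi_k+\xi_k$.

- The set $\{\psi_{k+1}\le R_k\}$ contains the current states and $\{\psi_k\le r_k\}$. On it the minimum equals $\psi_k$.
- The old and new formulas are therefore $L$-Lipschitz and agree on $\{\psi_k=r_k\}$. A segment joining their domains meets this set, so the combined map is $L$-Lipschitz.
- On $\{\psi_{k+1}=r_{k+1}\}$ we have $\psi_k\ge R_k-\xi_k/2$, so the minimum is the constant $R_k-\xi_k/2$.

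Moreover, with $t_i$ independent of the move,
$$y_i(k+1)=t_i+\sigma_kL\big(\psi_k(y_i(k))-r_k\big)^+a_k.\tag{13}$$

Since $R_k\to\infty$ and $\psi_k\le\|\cdot\|+\tau R_{k-1}$, every infinite play defines $f$ on all of $\mathbb R^n$.

Call a history *good* if $R_k\ge2R_{k-1}$. Time $1$ is good, and at a good time some state has norm at least $R_k/2$. As before, solvability implies that some good history has no good proper continuation. Relabel its last time as $0$, and choose units with $R_0=1$. Then $Z_k=2^{-k}R_k$ satisfies, in every continuation,
$$Z_{-1}\le Z_0=1>Z_1>Z_2>\cdots.\tag{14}$$

*Step 2: a random continuation.* Let $m$ be the largest even integer not exceeding $\frac12\log_2(1/\epsilon)$. Call an even time $k\ge0$ *open* if some $a_k$ allows the depth $\tau R_k$, and *closed* otherwise.

At an open time, play such a vector and depth. At a closed time, play any vector with depth $0$. At an odd time, repeat the previous vector with depth $0$. The signs are independent and fair. Write $\mathbb E_k$ for expectation given the history before move $k$.

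Let $\pi_k=\xi_k$ for even $k$ and $\pi_k=\xi_{k-1}$ for odd $k$. Then $\psi_{k+1}\ge|\langle\cdot,a_k\rangle|+\pi_k$, and (13) gives
$$\mathbb E_k\psi_{k+1}(y_i(k+1))\ge L\big(\psi_k(y_i(k))-r_k\big)+\pi_k.\tag{15}$$
Consequently
$$X_k:=2^{-k}\big[\mathbb E_kR_{k+1}-L(R_k-r_k)\big]\ge2^{-k}\pi_k\ge0.\tag{16}$$
This follows from (15) if a follower attains $R_k$. Otherwise $R_k=\frac54r_k$, and $L(R_k-r_k)+\pi_k\le R_k\le R_{k+1}$.

Put $\hat\xi_k=2^{-k}\xi_k\le\tau$. From $r_k=R_{k-1}+\xi_{k-1}/2$ and (14),
$$2^{-k}[R_{k+1}-L(R_k-r_k)]\le2(Z_{k+1}-2Z_k+Z_{k-1})+\epsilon+\hat\xi_{k-1}.$$
Summing gives, for every $j\ge1$,
$$\sum_{k=0}^{j-1}\mathbb EX_k+2\,\mathbb E(Z_{j-1}-Z_j)\le j\epsilon+\sum_{k=-1}^{j-2}\mathbb E\hat\xi_k\le2j\tau.\tag{17}$$
All terms on the left are nonnegative, so
$$\sum_{k=0}^{m-1}\mathbb EX_k\le2m\tau,\qquad \mathbb E(1-Z_m)\le m^2\tau.\tag{18}$$

By (16), $\sum_{k=0}^{m-1}X_k\ge\frac32\sum_{k=0}^{m-2}\hat\xi_k$. Comparing this with (17) gives
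$$\sum_{k=0}^{m-2}\mathbb E\hat\xi_k\le2(m\epsilon+\tau).$$
At an open time $\hat\xi_k=\tau Z_k$. The expected number of open times below $m$ is therefore at most $m/8+2+m^3\tau$. For small $\epsilon$, the expected number of closed times in $[2,m-2]$ is at least $m/4$.

*Step 3: a closed time needs many scouts.* Define the lag
$$\lambda_i(k)=2^{-k}\big(R_k-\psi_k(y_i(k))\big)\ge0.$$
Call follower $i$ a *scout* at time $k\in[1,m-1]$ if $\lambda_i(k)\le\tau$ and $|\langle y_i(k),a_{k-1}\rangle|\le R_k/2$.

At a closed time, every unit vector $a$ has a follower with $|\langle y_i(k),a\rangle|>(1-\tau)R_k$. This follower has lag at most $\tau$, and $a$ is within $\sqrt{2\tau}$ of $\pm y_i(k)/R_k$. If $|\langle a,a_{k-1}\rangle|\le1/4$, the follower is a scout.

Since $n\ge2$, these vectors $a$ form a band of fixed positive measure on the sphere. Each scout accounts for measure $O(\tau^{(n-1)/2})$. Hence every closed time in $[2,m-2]$ has at least $c_n'\tau^{-(n-1)/2}$ scouts, for some $c_n'>0$.

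*Step 4: a follower is rarely a scout twice.* Fix $i$, and let $k_i$ be the first time $k\ge0$ with $\lambda_i(k)\le\tau$. By (15),
$$\mathbb E_k\lambda_i(k+1)\le2\lambda_i(k)+X_k.$$
Thus $A_k=\mathbb E[\lambda_i(k)\mathbf 1_{k_i\le k}]$ satisfies $A_0\le\tau$ and $A_{k+1}\le2A_k+\mathbb EX_k+\tau$. By (18), $A_k\le4m2^m\tau$ for $k<m$.

Suppose $i$ is a scout at time $k+1$. The $a_k$-component of (13) then has modulus at most $R_k$. With the opposite sign it would have modulus less than $2R_k$, by (14). Therefore
$$2L\big(\psi_k(y_i(k))-r_k\big)\le3R_k.$$
If also $Z_m\ge0.99$, then for small $\epsilon$ we have $r_k\le0.51R_k$ and $\psi_k(y_i(k))\le0.89R_k$. This gives $\lambda_i(k)\ge0.1$. By Markov's inequality and (18),
$$\mathbb P(k_i\le k\text{ and }i\text{ is a scout at time }k+1)\le40m2^m\tau+100m^2\tau.$$
For small $\epsilon$ the right side is at most $1/m$. Counting the time $k_i$ itself, follower $i$ is a scout at most twice in expectation.

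Steps 2–4 give $2N\ge(m/4)\,c_n'\tau^{-(n-1)/2}$, which is the stated bound. ■

### E. The Sharp Laws

Let $\beta^*(L)$ be the supremum of the duty cycles for which Problem LFCCA is solvable with some $N$. Let $N^*(L,\beta)$ be the least $N$ for which it is solvable.

**Theorem 6.** Fix $n,b,d,M$, and consider deterministic protocols for (1) under Assumptions 1–4.

(i) Problem LFCCA is solvable for some $N$ and some $\beta>0$ if and only if $L<4$.

(ii) As $\epsilon\downarrow0$,
$$\frac1{\beta^*(L)}=\frac{2\pi}{\sqrt\epsilon}+O(1),$$
with an absolute implied constant.

(iii) Fix $0\le\theta<1$. As $\epsilon\downarrow0$, uniformly over $0\le\beta\le\theta\sqrt\epsilon/(2\pi)$,
$$N^*(L,\beta)=\Theta\big(\epsilon^{-(n-1)/2}\log(1/\epsilon)\big),$$
with constants depending only on $n$ and $\theta$. For $n=1$,
$$N^*(L,\beta)=(2+o(1))\log_2(1/\epsilon).$$

**Proof.** For $2<L<4$, Theorems 1 and 2 with $\Lambda$ close to $L$ give solvability whenever $1/\beta>2\pi/\sqrt\epsilon+1$. A protocol for one value of $L$ also serves all smaller values. Together with Theorem 3, this proves (i) and (ii).

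For (iii), let $\theta'=(1+\theta)/2$ and take
$$\Lambda=4-\theta'^2\epsilon,\qquad \gamma=(\log(1/\epsilon))^{-1/(2n)}.$$
Then $\beta(T+1)\le\theta/\theta'+o(1)<1$, and $\delta$ is a constant multiple of $\epsilon$. From the definitions,
$$J(\delta)=(1+o(1))\log_2(1/\epsilon),\qquad J'(\delta)+|Z_{\rm in}|\,m(\gamma)=o(\log(1/\epsilon)).$$
By Theorems 1 and 2, any $N\ge(1+o(1))|Z_{\rm out}|\log_2(1/\epsilon)$ suffices. Theorems 4 and 5 give the matching lower bounds. ■

**Remark 3.** Let $L_N$ be the critical Lipschitz constant for $N$ followers when $\beta=0$. Inverting these bounds gives, as $N\to\infty$,
$$4-L_N=2^{-N/2+o(N)}\quad(n=1),\qquad 4-L_N=\Theta\Big(\big(\tfrac{\log N}{N}\big)^{2/(n-1)}\Big)\quad(n\ge2).$$
The AA rate, the DoS burst parameter $M$ and the input uncertainty $b$ do not enter these laws. They affect the error bound $\bar e$. □

**Remark 4.** The bound $\bar e$ from Theorem 2 is very large, and inputs are assumed unconstrained. The results concern solvability and do not optimize tracking accuracy. □

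## V. Numerical Example

A small case can be checked by hand. Let $n=1$, $L=2.95$ and $N=6$. Since $L>3/2+\sqrt2\approx2.914$, no protocol works for a single follower [4], [5].

Send a new pair of followers to $\pm R$, $\pm3R$ and $\pm6R$ at times $1$, $2$ and $3$. In all other cases a follower aims at $0$. The table is in units of $R$ and omits errors of order $1/R$.

| Time $k$ | Bound on states | Points in $\mathcal D_{k-1}$ | Bound on distance to data | Bound after aiming at $0$ |
|---|---|---|---|---|
| 1 | 1 | $0$ | 1 | 2.95 |
| 2 | 3 | $0,\pm1$ | 2 | 5.90 |
| 3 | 6 | $0,\pm1,\pm3$ | 3 | 8.85 |
| 4 | 9 | $0,\pm1,\pm3,\pm6$ | 3 | 8.85 |

For large $R$ this is a survey with $T=4$ and $\rho=9R$. By Theorem 2, six followers solve Problem LFCCA under unbounded AAs for every duty cycle $\beta<1/5$.

## VI. Conclusion

For followers with a common unknown Lipschitz drift and constant input matrices, a twin layer that pools data raises the limit of deterministic feedback to $4$ in every dimension. Near this limit, we determined the tolerable DoS duty cycle with its leading constant. We also determined the required number of followers, up to a constant factor in each fixed dimension and with its leading constant for scalar agents. The exact values of $L_N$ for small $N\ge2$ remain open, as do the corresponding laws for inputs that enter nonlinearly.

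## References

[1] X. Gong, J. Peng, D. Yang, Z. Shu, T. Huang, and Y. Cui, "Data-driven leader-following consensus for nonlinear multi-agent systems against composite attacks: A twins layer approach," arXiv:2303.12823, 2023.

[2] "Resilient model-free asymmetric bipartite consensus for nonlinear multi-agent systems against DoS attacks," arXiv:2309.17411, 2023.

[3] "Observer-based data-driven consensus control for nonlinear multi-agent systems against DoS and FDI attacks," arXiv:2501.00872, 2025.

[4] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[5] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[6] B. Li and G. Shi, "Feedback capacity over networks," arXiv:1701.03186, 2017.

[7] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, no. 11, pp. 1488–1499, 1997.
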